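# Randomized Linear Classifiers Match the Parameter Count of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Randomized Linear Classifier (RLC) takes a majority vote over linear classifiers that a neural network generates from noise, without seeing the input. Cotta, Yehuda, Schuster and Maddison proved that RLCs are universal with about as many parameters as a network with *one hidden layer*. We remove the restriction on depth. If a ReLU network of *any depth*, with $p^\dagger$ parameters and $U$ hidden units, solves a task on a compact subset of $\mathbb R^d$, then so does an RLC with Gaussian noise and $p^\dagger+3U+O(d)$ parameters. This can be exponentially below the earlier bound. The leading constant is optimal, and no comparable statement holds for uniform noise. We also determine the worst-case number of votes. For classes at distance $\delta$ in a set of intrinsic dimension $k$, it has order $\delta^{-(k+1)}$ in every ambient dimension. Finally, we extend the bounds to invariant tasks and prove universality for sets and graphs without assuming infinitely exchangeable data.

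## 1 Introduction

Deep networks owe much of their efficiency to composing nonlinear functions of the input. The Randomized Linear Classifiers of Cotta et al. [1] give this up. All of their nonlinear computation acts on noise, and the input enters only through inner products and a vote. The expensive part of a prediction can therefore be done in advance, or by a server that never receives the data.

The main theorem of [1] measures the price of this restriction against networks with one hidden layer. Its proof samples a hidden unit with probability proportional to the size of its output weight, which does not extend to a second layer. Since shallow networks can be exponentially larger than deep ones [3], the theorem leaves open whether RLCs lose the benefits of depth. It also bounds the number of votes through a *minimum bias*, for which it gives no estimate.

We address both points and then turn to invariance.

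i) We show that RLCs match the parameter count of ReLU networks of every depth, with an overhead that is linear in the number of neurons and independent of the margin. The leading constant cannot be lowered (Theorem 1). The statement is false for uniform noise (Proposition 1).

ii) We find the optimal order of the minimum bias, and hence of the sample size, in terms of the distance between the classes and the intrinsic dimension of the data (Theorem 2). A further construction controls parameters and samples together (Theorem 3).

iii) We show that the worst-case sample size has the same order for every compact symmetry group. For the set and graph models of [1], we remove the exchangeability assumption and give explicit parameter counts (Section 3).

### 1.1 Related Work

**Coin-flipping networks.** Sieradzki et al. [2] introduced networks amplified by majority vote and proved that random linear classifiers are universal on the line. They also asked how complexity trades off between the part of a model that reads the data and the part that reads the noise. Theorem 1 shows that, as far as parameters are concerned, the first part can always be a single neuron. Their construction samples a point and evaluates the target there, and our Theorem 3 follows that plan. We know of no earlier parameter bound for RLCs in terms of deep networks on $\mathbb R^d$.

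**Differences of convex functions.** A ReLU network is a difference of two convex piecewise linear functions [4], each the value of a small linear program [5]. Smoothing the two maxima gives the difference-of-log-sum-exp models of [6]. Linear bounds obtained from a backward pass are standard in network verification [7]. Theorem 1 draws on these ideas. Its new step is to sample the affine pieces of both functions with one transposed copy of the network, and to let a Gaussian tail compare the two maxima through a vote.

**Half-space discrepancy.** For full-dimensional data in a fixed dimension, the exponent in Theorem 2 is the one known from half-space discrepancy [8, 9]. In that case the existence statement also follows from the Sobolev embedding of Mao, Siegel and Xu [10]. Related exponents govern sliced transport distances [11], and separation by random networks is studied in [12, 13]. Theorem 2 adds a bound free of the ambient dimension, together with a hard task invariant under all rotations. Alternating spherical shells are a familiar source of lower bounds for shallow models [14].

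**Finite exchangeability.** Finitely exchangeable laws are signed mixtures of i.i.d. laws [15]. We use an explicit version of this principle, the inclusion–exclusion behind Ryser's formula [16]. An RLC can absorb the negative weights by reversing its vote.

## 2 Resource Consumption of Randomized Linear Classifiers

A task consists of a compact set $\mathcal X\subset\mathbb R^d$ and labels $y:\mathcal X\to\{-1,1\}$. A *ReLU network* is a feedforward network with hidden activation $[t]_+=\max(t,0)$ and affine outputs. Skip connections are allowed. Its *parameters* are all of its nonzero weights and biases.

An RLC has a ReLU network $f_\theta$, the *generator*, which maps noise $\mathbf u$ to coefficients $(\mathbf a,\mathbf b)\in\mathbb R^d\times\mathbb R$. The noise is a standard Gaussian vector unless we say otherwise. One vote on $x$ is the sign of the score $\langle\mathbf a,x\rangle-\mathbf b$, and the prediction is the majority of $m$ independent votes. All ties are broken by a fair coin. With $\operatorname{sgn}0=0$, put

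$$F(x)=\mathbb E\operatorname{sgn}(\langle\mathbf a,x\rangle-\mathbf b),\qquad \varepsilon=\tfrac12\inf_{x\in\mathcal X}y(x)F(x).$$

We call $\operatorname{sgn}F$ the *limiting classifier* and $\varepsilon$ the *minimum bias*. If $\varepsilon>0$, the limiting classifier equals $y$. By Hoeffding's inequality, the majority then errs on each input with probability at most

$$\exp(-2\varepsilon^2m).\tag{1}$$

(The exponent is printed with $m^2$ in [1] and should read $m$.) Constants in $O(\cdot)$ are absolute unless indicated. All proofs are in Appendix A.

**Assumption 1 (ReLU separator).** There is a ReLU network $s:\mathbb R^d\to\mathbb R$ of arbitrary depth, with $U$ hidden units and $p^\dagger$ parameters, such that $y(x)s(x)>0$ for all $x\in\mathcal X$.

This is the smooth separator assumption of [1], together with the compactness used in their proof.

**Theorem 1 (Parameter count of universal RLCs).**

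(a) *Under Assumption 1, there is an RLC with $\varepsilon>0$ whose generator has*
$$p\le p^\dagger+3U+O(d)$$
*parameters.*

(b) *For every $d\ge2$ and $U\ge1$, there is a task satisfying Assumption 1 on which every RLC with a correct limiting classifier has*
$$p\ge dU\ge p^\dagger-2U-1.$$

The generator in (a) runs backpropagation through $s$, with fair coins in place of the ReLU derivatives and a positive constant added at each unit. The result is a random affine function. Depending on one further coin, it lies below a certain convex function $h$ or below $h+s$. At each input, it touches that function with probability at least $2^{-U}$. A Gaussian tail magnifies the difference between $h$ and $h+s$ until it outweighs this factor.

The term $3U+O(d)$ counts wiring, which [1] does not itemize. Apart from the weights of $s$, the generator is specified by four numbers. If $s$ is a multi-layer perceptron with $L$ hidden layers, the generator can also be made one, with $p^\dagger+O(LU+d)$ parameters.

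**How much is gained over one hidden layer?** Give the points $j2^{-L}$, $0\le j\le2^L$, the labels $(-1)^j$. The $L$-fold tent map separates them with $O(L)$ parameters, while one layer of sign or ReLU units needs $\Omega(2^L)$ [3]. The guarantee of [1] is thus exponential in $L$, and Theorem 1 gives $O(L)$.

**Does the choice of noise matter?** The construction in [1] works with uniform noise. For deep separators, no construction with uniform noise can have a size controlled by the separator alone.

**Proposition 1 (Uniform noise does not suffice).** *There are a dimension $d$ and a single ReLU network $s$ with the following property. For every $p$, some task separated by $s$ is not solved in the limit by any RLC with at most $p$ parameters and i.i.d. uniform noise on $[0,1]$.*

The bias in Theorem 1 can be extremely small. We next ask how large the bias can be when the size of the generator is unrestricted.

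**Assumption 2 (Gap and intrinsic dimension).** The set $\mathcal X$ lies in the unit ball, and points with different labels are at distance at least $\delta\in(0,1]$. There are an integer $k\ge1$ and a constant $\Lambda\ge1$ such that, for $0<r\le R$, a ball of radius $R$ contains at most $(\Lambda R/r)^k$ points of $\mathcal X$ with pairwise distances at least $r$.

By comparing volumes, every subset of a $k$-dimensional subspace satisfies the last condition with $\Lambda=3$. In particular, $k=d$ is always allowed.

**Theorem 2 (Sample size of universal RLCs).**

(a) *Under Assumption 2, there is an RLC with $\varepsilon\ge(c_\Lambda\delta)^{(k+1)/2}$, where $c_\Lambda>0$ depends only on $\Lambda$. Hence any*
$$m\ge(c_\Lambda\delta)^{-(k+1)}\log(1/\eta)$$
*gives error probability at most $\eta$ on each input.*

(b) *Let $1\le k\le d$, and let $\delta$ be small enough in terms of $k$. There is a task satisfying Assumption 2 with $\Lambda=3$ on which every distribution over linear classifiers has $\varepsilon\le C_k\delta^{(k+1)/2}$. Error at most $\eta\le1/8$ on each input requires*
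$$m\ge c_k\,\delta^{-(k+1)}\log(1/\eta).$$
*For $k=d$, this task is invariant under all orthogonal maps.*

**Can both resources be small together?** The generator in Theorem 2 stores a long list of classifiers. If the separator is robust, a logarithmic overhead per input coordinate gives a sample size that is polynomial in the inverse radius.

**Theorem 3 (Joint resource bound).** *Let Assumption 1 hold with $\mathcal X$ in the unit ball. Suppose that $y(x)s(z)>0$ whenever $x\in\mathcal X$ and $\|z-x\|\le\rho$, where $0<\rho\le1$. Then there is an RLC with*
$$p\le p^\dagger+O\big(d\log(2d/\rho)\big)\qquad\text{and}\qquad\varepsilon\ge(c\rho)^d,$$
*where $c>0$ is absolute.*

Some such $\rho$ always exists by compactness. When $\rho$ is comparable to $\delta$, the sample size is of order at most the square of the worst-case optimum for $k=d$. For $d=1$ it has the optimal order.

## 3 $G$-invariant Randomized Linear Classifiers

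Let $G$ be a compact group of orthogonal maps of $\mathbb R^d$. A task is $G$-invariant if $G$ preserves $\mathcal X$ and $y$. As in [1], an RLC can be made invariant by applying a Haar-random element of $G$ to $\mathbf a$. We treat this as a fixed final layer without parameters.

**Corollary 1 (Resources of invariant RLCs).** *For $G$-invariant tasks, Theorems 1(a), 2(a) and 3 hold with this final layer, and the law of $(\mathbf a,\mathbf b)$ is then $G$-invariant. For every $G$, small $\delta$ and $\eta\le1/8$, the worst-case sample size over $G$-invariant tasks in the unit ball with gap $\delta$ is $\Theta_d(\delta^{-(d+1)}\log(1/\eta))$.*

For permutations, [1] proposes models that are invariant by design and need no Haar layer.

**Definition 1 (Set and graph classifiers, after [1]).** For sets of $n$ items in $\mathbb R^q$, so that $d=nq$, an *RSetC* generates the weights of item $i$ as $\mathbf a_i=f(\mathbf u,\mathbf u_i)$. For weighted graphs on $n$ vertices, so that $d=n^2$, an *RGraphC* generates $\mathbf a_{ij}=f(\mathbf u,\mathbf u_i,\mathbf u_j,\mathbf u_{ij})$. In both models $\mathbf b=g(\mathbf u,\mathbf u_b)$. Here $f$ and $g$ are ReLU networks, and the noise sources are independent standard Gaussian vectors.

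In [1] the sources are scalars, and universality is stated for data that extend to an infinite exchangeable sequence or array. The assumption on the data is unnecessary.

**Proposition 2 (Universality without exchangeable data).** *Suppose that an RLC with $p$ parameters has bias $\varepsilon>0$ on a permutation-invariant set or graph task. Then an RSetC, respectively an RGraphC, with $O(p+d+n^2)$ parameters has bias at least $(2e)^{-n}\varepsilon$.*

*In particular, $O(p^\dagger+d+n^2)$ parameters suffice under Assumption 1. If no parameter bound is required, scalar noise sources suffice.*

### 3.1 RLCs for set data

**Can RSetCs match the size of Deep Sets?** The construction in Theorem 1 respects weight sharing. After a constant feature is appended to each item, it turns a Deep Sets model [17] directly into an RSetC.

**Proposition 3 (RSetCs simulate Deep Sets).** *Let a task be separated by $s(x)=\varrho(\sum_{i=1}^n\varphi(x_i))$, where $\varrho$ and $\varphi$ are ReLU networks with $p^\dagger$ parameters in total. Suppose that the last coordinate of every item equals $1$. Then an RSetC with $O(p^\dagger+q)$ parameters has $\varepsilon>0$. This bound does not involve $n$.*

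### 3.2 RLCs for graph data

**Which graph properties have small RGraphCs?** The separator in Proposition 2 need not have an invariant architecture, so any efficient algorithm can serve as one.

**Corollary 2.** *If an isomorphism-invariant property of unweighted $n$-vertex graphs is decided by a Boolean circuit with $t$ gates of fan-in two, then it is the limiting classifier of an RGraphC with $O(t+n^2)$ parameters.*

## 4 Conclusions

With Gaussian noise, restricting a classifier to linear functions of its input costs essentially no parameters relative to ReLU networks of any depth. The cost appears in the number of votes, whose worst-case order is set by the gap and the intrinsic dimension. Our optimal bounds for the two resources come from different generators, and we have not determined whether one generator can always attain both. The results concern representation and do not address whether training finds these generators.

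## A Proofs

We write $\phi$ for the standard Gaussian density and $\bar\Phi$ for its upper tail.

### A.1 From circuits to ReLU generators

A *circuit* is a feedforward graph in which each node forms an affine combination $t$ of earlier values. It returns $t$, $[t]_+$, $\mathbf 1[t\ge0]$ or $\xi t$, where $\xi$ is an earlier $\{0,1\}$-valued node. A node is *plain* if it is a hidden ReLU that reads only noise coordinates and other ReLUs.

**Lemma 1.** *Suppose that a circuit generates linear classifiers with bias $\varepsilon$, and let $\varepsilon'<\varepsilon$. Then some ReLU generator has bias at least $\varepsilon'$ and uses only $O(1)$ extra parameters for each node that is not plain.*

*Proof.* Take a large number $J$. At a non-ReLU node, first compute $[t+J]_+$, which uses each incoming weight once and represents $t$ up to a shift. Then use
$$\mathbf 1[t\ge0]=\big[1-[-Jt]_+\big]_+,\qquad \xi t=[t-J(1-\xi)]_+-[-t-J(1-\xi)]_+.$$
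Store the result in one ReLU unit, again shifted by $J$. Later nodes undo the shift through their biases.

For a fixed noise value, induction over the nodes shows that all these identities are exact once $J$ is large. Hence the probability that the two generators return different coefficients tends to zero as $J\to\infty$. This event does not depend on $x$, so $F$ converges uniformly. ∎

### A.2 Proof of Theorem 1(a)

Delete the units with no path to the output. Number the hidden units $1,\dots,U$ in topological order, and let $o=U+1$ be the output. Write
$$q_v(x)=\langle\omega_v,x\rangle+c_v+\sum_{w<v}W_{vw}z_w(x),\qquad z_v=[q_v]_+\ \ (v\le U),\qquad s=q_o.$$
Let $\operatorname{ht}(v)$ be the length of the longest path from $v$ to $o$. Put
$$M=\max\Big(1,\ 2\max_v\sum_w|W_{wv}|\Big),\qquad h(x)=\sum_{v\le U}M^{\operatorname{ht}(v)}z_v(x)\ge0.$$

**The backward pass.** Let $\xi_v=\mathbf 1[\mathbf u_v\le0]$. These are independent fair bits. For $v=o,U,\dots,1$, define
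$$\alpha_v=M^{\operatorname{ht}(v)}+\sum_{w>v}W_{wv}\beta_w,\qquad\beta_v=\xi_v\alpha_v.\tag{2}$$
In particular, $\alpha_o=1$ and $\beta_o=\xi_o$.

We claim that $0\le\alpha_v\le2M^{\operatorname{ht}(v)}$. If $W_{wv}\ne0$, then $\operatorname{ht}(w)\le\operatorname{ht}(v)-1$. By induction, the sum in (2) therefore has absolute value at most $(M/2)\cdot2M^{\operatorname{ht}(v)-1}=M^{\operatorname{ht}(v)}$, which proves the claim.

Consider the random affine function
$$\ell(x)=\sum_{v\le o}\beta_v\big(\langle\omega_v,x\rangle+c_v\big).$$
Substitute $\langle\omega_v,x\rangle+c_v=q_v-\sum_{w<v}W_{vw}z_w$ and use (2). This gives
$$\ell=\sum_{v\le o}\beta_vq_v-\sum_{v\le U}\big(\alpha_v-M^{\operatorname{ht}(v)}\big)z_v=h+\xi_os-\sum_{v\le U}\alpha_v(z_v-\xi_vq_v).$$
Every term of the last sum is nonnegative, and all of them vanish if $\xi_v=\mathbf 1[q_v(x)>0]$ for every $v\le U$. Thus, for each $x$ and conditionally on $\xi_o$,
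$$\ell(x)\le h(x)+\xi_os(x),\quad\text{with equality with probability at least }2^{-U}.\tag{3}$$

**The vote.** Set
$$\gamma=\min_{\mathcal X}|s|>0,\qquad T=\max_{\mathcal X}(h+|s|),\qquad\tau=\frac{\gamma}{\sqrt{2(U+1)\ln2}}.$$
With one more noise coordinate $\mathbf u_0$, use the score
$$\langle\mathbf a,x\rangle-\mathbf b=(2\xi_o-1)\big(\ell(x)-T\big)+\tau\mathbf u_0.\tag{4}$$
Averaging over $\mathbf u_0$ and $\xi_o$ gives $F(x)=P_1-P_0$, where
$$P_i=\mathbb E\big[\bar\Phi\big((T-\ell(x))/\tau\big)\ \big|\ \xi_o=i\big].$$
Let $t_i=(T-h(x)-i\,s(x))/\tau$, which is nonnegative on $\mathcal X$. By (3),
$$2^{-U}\bar\Phi(t_i)\le P_i\le\bar\Phi(t_i).$$

For $t,r\ge0$ we have $\phi(t+r)\le e^{-r^2/2}\phi(t)$, and hence $\bar\Phi(t+r)\le e^{-r^2/2}\bar\Phi(t)$. Our choice of $\tau$ makes $e^{-\gamma^2/(2\tau^2)}=2^{-U-1}$.

If $s(x)>0$, then $t_0\ge t_1+\gamma/\tau$, so
$$F(x)\ge2^{-U}\bar\Phi(t_1)-\bar\Phi(t_0)\ge2^{-U-1}\bar\Phi(t_1).$$
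If $s(x)<0$, the same argument gives $-F(x)\ge2^{-U-1}\bar\Phi(t_0)$. Since $\min(t_0,t_1)\le T/\tau$, we conclude that
$$y(x)F(x)\ge2^{-U-1}\bar\Phi(T/\tau)>0\qquad\text{for all }x\in\mathcal X.$$

**The parameter count.** Implement (2) as
$$\beta_v=\Big[M^{\operatorname{ht}(v)}+\sum_{w>v}W_{wv}\beta_w-J[\mathbf u_v]_+\Big]_+.$$
Because $\alpha_v\ge0$, this agrees with (2) for each fixed noise value once $J$ is large. It uses each $W_{wv}$ once, and three further parameters per unit.

The $d+1$ coefficients of $\ell-T$ use each $c_v$ and each entry of $\omega_v$ once. Multiplying them by $2\beta_o-1$ as in Lemma 1, and adding $\tau\mathbf u_0$, costs $O(d)$. The convergence argument of that lemma shows that the bias stays positive for large $J$. The total is $p^\dagger+3U+O(d)$, and all new weights are determined by $M,T,\tau,J$.

If $s$ is layered, the only values that must skip layers are $\mathbf u_0$, the $[\mathbf u_v]_+$, the $\beta_v$, and $O(d)$ values within the constant-depth output stage. Copying them forward costs $O(LU+d)$. ∎

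### A.3 Proof of Theorem 1(b)

We compare the number of labelings realized by the two models. We use two published results, a combination applied to the one-dimensional Gaussian distribution function in [20].

* **Speissegger [18].** There is an o-minimal expansion of the real field with the following property. If $V$ is definable, open and connected, and a $C^1$ function $f:V\to\mathbb R$ satisfies $\partial_if(x)=H_i(x,f(x))$ for definable $C^1$ functions $H_i$ on $V\times\mathbb R$, then $f$ is definable.
* **VC density [19, Theorem 1.1].** In an o-minimal structure, a definable family of sets indexed by $\theta\in\mathbb R^p$ cuts out $O(N^p)$ subsets of any $N$ points. The constant depends on the family.

We work in the structure given by the first result. The exponential function is definable there, as is any smooth function on such a $V$ whose partial derivatives are definable. Limits and derivatives of definable functions are definable.

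**Gaussian measures of polyhedra are definable.** For positive definite $\Sigma$, let $\Phi_n(b;\Sigma)$ be the distribution function of $\mathcal N(0,\Sigma)$ on $\mathbb R^n$. It is smooth on a convex open semialgebraic domain. We show by induction that it is definable, starting from $\Phi_0=1$.

Conditioning on coordinate $i$ expresses $\partial_{b_i}\Phi_n$ as a one-dimensional Gaussian density times $\Phi_{n-1}$, evaluated at rational functions of $(b,\Sigma)$. These derivatives are therefore definable. The Gaussian heat equation [21] gives $\partial_{\Sigma_{ij}}\Phi_n=\partial_{b_i}\partial_{b_j}\Phi_n$ for $i<j$, and the same with a factor $1/2$ for $i=j$. So all partial derivatives are definable, and hence so is $\Phi_n$.

Now consider a system of $n$ inequalities $(B\mathbf u)_i\le b_i$, some of which may be strict. Let $e_i=-1$ for strict rows and $e_i=1$ otherwise. The probability of the system equals
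$$\lim_{t\downarrow0}\Phi_n(b+te;\ BB^\top+t^4I).$$
To see this, apply dominated convergence to the events $B\mathbf u+t^2\mathbf g\le b+te$, where $\mathbf g$ is an independent standard Gaussian vector. The probability is thus definable in $(B,b)$.

**RLCs realize few labelings.** Fix a generator architecture with parameter vector $\theta\in\mathbb R^p$. Prescribing its activation pattern and the sign of the score gives a system of linear inequalities in $\mathbf u$, with coefficients polynomial in $(\theta,x)$. Summing over patterns shows that $F_\theta(x)$ is definable. The sets $\{x:F_\theta(x)>0\}$ therefore cut out $O(N^p)$ subsets of $N$ points.

After unused nodes are deleted, only finitely many architectures have fewer than $dU$ parameters. Together they realize $O_{d,U}(N^{dU-1})$ labelings.

**Networks realize more.** Choose distinct unit vectors $e_1,\dots,e_U$. On the hyperplane $\langle e_v,x\rangle=1$, choose linearly independent points $x_{v1},\dots,x_{vd}$ so close to $e_v$ that $\langle e_w,x_{vi}\rangle<1$ for all $w\ne v$. For a small $\lambda>0$, let
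$$\mathcal X=\{(1+\lambda j/n)\,x_{vi}:\ v\le U,\ i\le d,\ 0\le j\le n\}.$$
Given any integers $j_{vi}\in\{1,\dots,n\}$, define $e'_v$ by the $d$ equations
$$\big\langle e'_v,\ \big(1+\lambda(j_{vi}-\tfrac12)/n\big)x_{vi}\big\rangle=1.$$
As $\lambda\to0$, we have $e'_v\to e_v$ uniformly in these choices. So for small $\lambda$, all points outside group $v$ satisfy $\langle e'_v,x\rangle<1$. For small $\gamma>0$, the network
$$s(x)=\gamma-\sum_{v\le U}\big[\langle e'_v,x\rangle-1\big]_+$$
is then positive at the points with $j<j_{vi}$ and negative at the others. It has $p^\dagger\le(d+2)U+1$ parameters.

We obtain $n^{dU}$ distinct labelings of $dU(n+1)$ points. For large $n$, one of them is realized by no RLC with fewer than $dU$ parameters. ∎

### A.4 Proof of Proposition 1

**The task.** Let $D=(d+1)^2$. There are at most $2^{dD}$ choices of $D$ monomials on $\{\pm1\}^d$. For each choice, the $2^d$ inputs define hyperplanes that cut the coefficient space into at most $(2^d+1)^D$ regions. The product is less than $2^{2^d}$ for large $d$. Hence some $\chi:\{\pm1\}^d\to\{\pm1\}$ is not the sign of a polynomial with at most $D$ monomials.

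The function
$$s(x)=\sum_{\sigma\in\{\pm1\}^d}\chi(\sigma)\big[\min_i\sigma_ix_i\big]_+$$
is a ReLU network. For every $\gamma\in(0,1)$, it separates the labels $\chi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_d)$ on $\mathcal X_\gamma=\{x:\gamma\le|x_i|\le1\text{ for all }i\}$.

Suppose that an RLC with uniform noise and at most $p$ parameters solves this task in the limit. We derive a contradiction when $\gamma$ is small in terms of $p$ and $d$. Below, *bounded* means bounded in terms of $p$ and $d$ only.

**The form of $F$.** We may take the noise dimension $n\ge1$ to be bounded. The noise cube splits into boundedly many simplices on which the generator is affine. On one simplex, the score is $\sum_{i=0}^n\lambda_i\ell_i(x)$, where the $\ell_i$ are affine and $\lambda$ is uniform on the standard simplex.

By the Hermite–Genocchi formula [22], the mean sign of this score is the divided difference of $t^n\operatorname{sgn}t$ at the nodes $\ell_i(x)$. Explicitly, it is
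$$\sum_\zeta\operatorname{sgn}(\zeta)\operatorname*{Res}_{t=\zeta}\frac{t^n}{\prod_i(t-\ell_i(x))},$$
summed over the distinct node values $\zeta$. This expression is also correct when all nodes vanish.

Let $Q$ be a sufficiently high, bounded, even power of the product of all differences $\ell_i-\ell_j$ that are not identically zero. Summing over the simplices gives, wherever $Q\ne0$,
$$QF=\sum_jP_j\operatorname{sgn}\ell_j.\tag{5}$$
There are boundedly many terms, each $\ell_j$ is a nonzero affine function, and each $P_j$ is a polynomial of bounded degree.

**A point with dominant monomials.** Consider the nonzero polynomials among $Q$, the $\ell_j$, and all signed sums $\sum_j\pm P_j$. Call $t\in(0,1]^d$ *good* if, in each of them, one monomial term at $t$ is larger in absolute value than the sum of the absolute values of the others.

If $t$ is not good, two distinct nonzero terms of one polynomial are within a bounded factor of each other in absolute value. In the coordinates $\log t_i$, this confines $t$ to boundedly many slabs of bounded width. By volume, these cannot cover $[\log\gamma,0]^d$ when $\gamma$ is small. Fix a good $t\in[\gamma,1]^d$.

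At the points $x=(\sigma_it_i)_i$, we have $Q(x)>0$. Each $\operatorname{sgn}\ell_j(x)$ is, as a function of $\sigma$, either constant or of the form $\pm\sigma_i$. Grouping (5) by the monomials $x^\alpha$ of the $P_j$ therefore gives
$$Q(x)F(x)=\sum_\alpha\sigma^\alpha L_\alpha(\sigma),$$
with every $L_\alpha$ affine in $\sigma$. For fixed $\sigma$, this is the monomial expansion of one of the sums $\sum_j\pm P_j$, which is nonzero because $F(x)\ne0$. So one index $\alpha$ dominates all the others together.

Choose one $\sigma$ for each index that is ever dominant. The resulting square matrix $(L_\alpha(\sigma))$ is strictly diagonally dominant, hence invertible. Its rank is at most $d+1$, since the $L_\alpha$ are affine. Thus at most $d+1$ indices are ever dominant.

Deleting all other indices changes no sign. This makes $\chi$ the sign of a polynomial with at most $(d+1)^2$ monomials, a contradiction. ∎

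### A.5 Proof of Theorem 2(a)

Here $C$ denotes constants that depend only on $\Lambda$.

**A separating function.** Let $r=\delta/(8\Lambda)$. Take a maximal set $z_1,\dots,z_N\in\mathcal X$ with pairwise distances at least $r$, so that $N\le(\Lambda/r)^k$. Put $y_j=y(z_j)$ and
$$K(t)=(1+t^2)^{-k-1/2},\qquad f(x)=\sum_jy_jK(\|x-z_j\|/r).$$
For $\kappa\ge1$, splitting into dyadic shells gives
$$\sum_{j:\,\|x-z_j\|\ge\kappa r}K(\|x-z_j\|/r)\le\sum_{i\ge0}(\Lambda2^{i+1}\kappa)^k(2^i\kappa)^{-2k-1}\le2(2\Lambda)^k\kappa^{-k-1}.\tag{6}$$
Each $x\in\mathcal X$ is within $r$ of some $z_j$, which has the same label. By (6) with $\kappa=8\Lambda$, the points of the opposite label contribute at most $2^{-k-2}$. Hence
$$y(x)f(x)\ge2^{-k-1/2}-2^{-k-2}\ge2^{-k-2}.\tag{7}$$

**Random projections.** Let $\psi=\phi^{(2k)}/\phi^{(2k)}(0)$. Its Fourier transform is proportional to $\omega^{2k}e^{-\omega^2/2}$. For a standard Gaussian $\mathbf g$ we have $\mathbb Ee^{i\omega t\mathbf g}=e^{-\omega^2t^2/2}$. Fourier inversion and Plancherel's identity then give
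$$\mathbb E\,\psi(t\mathbf g)=K(t),\qquad\mathbb E\int\psi'(b)\psi'(b+t\mathbf g)\,db=\|\psi'\|_2^2\,(1+t^2/2)^{-2k-3/2}.$$
Moreover, $(1+t^2/2)^{-2k-3/2}\le K(t)$ and
$$\|\psi'\|_2^2=\frac{\Gamma(2k+3/2)}{((2k-1)!!)^2}\le\frac{(2k+1)!}{(2k-1)!}\le6k^2.$$

For $a\sim\mathcal N(0,I_d)$, define $\Psi_a(b)=\sum_jy_j\psi\big((b-\langle a,z_j\rangle)/r\big)$. Then $f(x)=\mathbb E\,\Psi_a(\langle a,x\rangle)$. Expanding the square and using (6) with $\kappa=1$,
$$\mathbb E\int\Psi_a'(b)^2\,db\le\frac{6k^2}{r}\,N\big(1+2(2\Lambda)^k\big)\le(C/\delta)^{k+1}.\tag{8}$$

**A mixture of half-spaces.** Let $w(a)=\max_{x\in\mathcal X}|\langle a,x\rangle|$. The covering number of $\mathcal X\cup-\mathcal X$ at scale $t\le1$ is at most $2(\Lambda/t)^k$. Dudley's entropy bound [23] therefore gives
$$\mathbb Ew\le C\int_0^1\sqrt{\log\big(2(\Lambda/t)^k\big)}\,dt\le C\sqrt k.$$
For $|t|\le w$,
$$\Psi_a(t)=\tfrac12\big(\Psi_a(w)+\Psi_a(-w)\big)+\tfrac12\int_{-w}^w\operatorname{sgn}(t-b)\,\Psi'_a(b)\,db.$$
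Put $t=\langle a,x\rangle$ and average over $a$. On $\mathcal X$, this writes $f$ as a constant $c_0$ plus a signed mixture of linear classifiers. By Cauchy–Schwarz and (8), the mixture has total variation
$$V_0=\tfrac12\,\mathbb E\int_{-w}^w|\Psi'_a|\le\tfrac12(2\,\mathbb Ew)^{1/2}\Big(\mathbb E\int\Psi_a'^2\Big)^{1/2}\le(C/\delta)^{(k+1)/2}.$$
Also $|c_0|\le|f(z_1)|+V_0\le1+2(2\Lambda)^k+V_0$. Constant classifiers are linear, so $f$ itself is a signed mixture of total variation $V\le(C/\delta)^{(k+1)/2}$.

Sample from the normalized absolute value of this signed measure, and negate $(a,b)$ on its negative part. This gives $F=f/V$, which by (7) has bias at least $2^{-k-3}/V$.

**A finite generator.** As $x$ varies, the sets of $(a,b)$ with positive score, and those with negative score, are half-spaces of $\mathbb R^{d+1}$. By the uniform law of large numbers for VC classes [23], the uniform distribution on some finite list of classifiers keeps half of the bias. Thresholds on one Gaussian coordinate select an entry of the list, and Lemma 1 gives a ReLU generator. The sample bound follows from (1). ∎

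### A.6 Proof of Theorem 2(b)

Here $C$ depends only on $k$. Let $n=\lfloor1/(4\delta)\rfloor\ge2k$ and $\nu=(k-1)/2$. In a $k$-dimensional subspace, take the concentric spheres of radii $r_j=n/(n+j)$, $0\le j\le n$, with labels $(-1)^j$. Consecutive radii differ by at least $1/(4n)\ge\delta$.

Let $Q(v)=\mathbb E\operatorname{sgn}(\vartheta_1-v)$, where $\vartheta$ is uniform on the unit sphere of $\mathbb R^k$. Consider a linear classifier that is not constant on the subspace. After restricting, rescaling and possibly negating it, we may assume $\|a\|=1$ and $b\ge0$. Its mean on sphere $j$ is $Q(b+jh)$, where $h=b/n$. Define
$$D_i=\sum_{l=0}^k(-1)^l\binom klQ\big(b+(i+l)h\big),\qquad0\le i\le n-k.$$
We claim that
$$\sum_i|D_i|\le Cn^{-\nu}.\tag{9}$$

For $k=1$, this holds because $Q$ is bounded and monotone. If $b=0$ or $b>1$, every $D_i$ vanishes. So assume $k\ge2$ and $0<b\le1$.

The function $Q$ equals $-1$ on $[1,\infty)$. On $[0,1)$, its derivative is a constant multiple of $(1-v^2)^{\nu-1}$. On that interval, therefore,
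$$|Q(v)+1|\le C(1-v)^\nu,\qquad|Q^{(k)}(v)|\le C(1-v)^{\nu-k}.$$
The difference $D_i$ uses points of $[b+ih,\ b+(i+k)h]$. There are three cases.

* If the interval starts after $1$, then $D_i=0$.
* At most $k+1$ intervals start at or before $1$ and end after $1-h$. Each has $|D_i|\le Ch^\nu$, by the first estimate.
* For each $l\ge1$, at most one interval ends in $(1-(l+1)h,\ 1-lh]$. It has $|D_i|\le Ch^k(lh)^{\nu-k}$, by the second estimate.

Since $k-\nu>1$, these bounds sum to at most $Ch^\nu\le Cn^{-\nu}$. This proves (9).

Now take any distribution over linear classifiers, and let $\bar F_j$ be the mean of $F$ on sphere $j$. Constant classifiers have zero differences, so (9) gives
$$\sum_{i=0}^{n-k}\sum_{l=0}^k\binom kl(-1)^{i+l}\bar F_{i+l}\le Cn^{-\nu}.$$
The left side is the integral of $yF$ against a positive measure of mass $2^k(n-k+1)$. Hence some input has $y(x)F(x)/2\le\varepsilon_0:=C\delta^{(k+1)/2}$.

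For small $\delta$, we have $\varepsilon_0\le1/4$. At this input, the majority errs at least as often as it does for votes that are correct with probability $1/2+\varepsilon_0$. The Bretagnolle–Huber inequality [24] says that the two errors of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$. For $m$ coins with means $1/2\pm\varepsilon_0$, the divergence is at most $16m\varepsilon_0^2$, and the two errors of the majority test are equal. Thus $\eta\ge\frac14e^{-16m\varepsilon_0^2}$, which gives the bound on $m$. ∎

### A.7 Proof of Theorem 3

Let $r=\rho/C_0$, where $C_0\ge2$ is an absolute constant fixed below. Draw independently $z\sim\mathcal N(0,I_d/d)$, $g\sim\mathcal N(0,I_d)$, and $j\in\{0,\dots,d\}$ with probability $S^{-1}\binom dj(j+1)^{-1/2}$. The normalizer satisfies $S\le2^d$.

If $z\notin[-2,2)^d$, return the zero score. Otherwise, truncate the binary expansion of each $z_i+2$ to $O(\log(2d/\rho))$ digits, which gives a point $z'$ with $\|z-z'\|\le r$. Let $\sigma(z)=2\cdot\mathbf 1[s(z)\ge0]-1$, and return the score
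$$(-1)^j\sigma(z)\Big(\langle g,x-z'\rangle+r\sqrt{j+1}\Big).$$

**The bias.** For a standard Gaussian scalar $\mathbf g$ and $c>0$, we have $\mathbb E\operatorname{sgn}(t\mathbf g+c)=2c\int_0^{1/t}\phi(cv)\,dv$. The binomial theorem then gives
$$F(x)=\frac1S\,\mathbb E\Big[\mathbf 1_{[-2,2)^d}(z)\,\sigma(z)\,K(\|x-z'\|/r)\Big],$$
where now
$$K(t)=\sqrt{2/\pi}\int_0^{1/t}e^{-v^2/2}\big(1-e^{-v^2/2}\big)^d\,dv.$$
This kernel is positive and decreasing, and $K(t)\le t^{-2d-1}$. Integrating over $[1/4,1/2]$ shows that $K(2)\ge c_1^d$ for an absolute $c_1>0$.

Let $I$ be the volume of the unit ball times $(d/2\pi)^{d/2}$, the maximum density of $z$. The ball contains a cube of side $2/\sqrt d$, so $I\ge(2/\pi)^{d/2}$. We split $S\,y(x)F(x)$ into three parts.

* Points with $\|z-x\|<r$ have $\|z\|<2$ and $\|x-z'\|\le2r$. They contribute at least $Ir^d(c_1e^{-2})^d$.
* The other points with $\|z-x\|\le\rho$ contribute a nonnegative amount.
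* Points with $\|z-x\|>\rho$ have $\|x-z'\|\ge\|x-z\|/2$. Their contribution has absolute value at most
$$(d/2\pi)^{d/2}\int_{\|w\|>\rho}(2r/\|w\|)^{2d+1}\,dw\le Ir^d(4/C_0)^{d+1}.$$

For large $C_0$, the last quantity is at most half of the first. This gives $\varepsilon\ge(c\rho)^d$.

**The parameter count.** One copy of $s$ reads the noise directly, with the factor $d^{-1/2}$ absorbed into its input weights. Its hidden nodes are plain.

Each binary digit costs one threshold and one subtraction. The inner product $\langle g,z'\rangle$ is a linear combination of the $g_i$ and of products of $g_i$ with digits, so it costs $O(1)$ per digit. Sampling $j$, testing membership in the cube and applying the signs cost $O(d)$. Lemma 1 completes the proof. ∎

### A.8 Proofs for Section 3

**Corollary 1.** The Haar layer replaces $F(x)$ by $\mathbb E_gF(g^{-1}x)$. Since $y(g^{-1}x)=y(x)$, the bias does not decrease. Invariance of the law follows from invariance of Haar measure. The worst-case sample size is Theorem 2 with $k=d$, whose hard task is invariant under every $G$. ∎

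**Proposition 2.** The shared noise draws three things:

* coefficients $(\mathbf a,\mathbf b)$ from the given RLC;
* an independent uniform subset $S\subseteq\{1,\dots,n\}$;
* an acceptance bit, which equals one with probability $(|S|/n)^n$.

On rejection, return the zero score. On acceptance, each item or vertex $i$ uses its own noise to choose $c(i)$ uniformly from $S$. Return $(-1)^{n-|S|}(\mathbf a^c,\mathbf b)$, where $\mathbf a^c_i=\mathbf a_{c(i)}$ for sets and $\mathbf a^c_{ij}=\mathbf a_{c(i)c(j)}$ for graphs. This has the form required by Definition 1.

Let $F_c$ be the mean vote of $(\mathbf a^c,\mathbf b)$ for a fixed map $c$. The new mean vote is
$$(2n)^{-n}\sum_cF_c(x)\sum_{S\supseteq\operatorname{im}c}(-1)^{n-|S|}=(2n)^{-n}\sum_{c\text{ bijective}}F_c(x).$$
For bijective $c$, the value $F_c(x)$ equals $F$ at a permutation of $x$, so $y(x)F_c(x)\ge2\varepsilon$. The bias is therefore at least $n!(2n)^{-n}\varepsilon>(2e)^{-n}\varepsilon$.

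It remains to count parameters. For each $l\le n$, thresholds on the scalar $\mathbf u_i$ give a uniform rank in $\{1,\dots,l\}$. Select the rank with $l=|S|$, and compare it with the prefix sums of the indicator of $S$. This gives the one-hot code of $c(i)$ with $O(n^2)$ parameters. The acceptance bit costs $O(n)$, and reading the chosen entry of $\mathbf a$ costs $O(d)$. Each of $f$ and $g$ contains one copy of the original generator. Lemma 1 gives the stated bounds, and Theorem 1(a) gives the bound under Assumption 1.

For the last claim, first replace the RLC by a finite list of classifiers, as at the end of A.5. The shared choices then take finitely many values, so thresholds on one scalar generate them. ∎

**Proposition 3.** Move all biases of $\varphi$ onto the constant coordinate. Unroll $s$ into one network with $n$ copies of $\varphi$, and apply (2) and (4). Corresponding units in different copies have the same height. Take the bits of $\varrho$ from the shared noise, the bits of copy $i$ from $\mathbf u_i$, and the additive Gaussian term from $\mathbf u_b$.

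The variables $\beta_v$ of $\varrho$ depend only on the shared noise. Those of copy $i$, and hence $\mathbf a_i$, are the same function of $(\mathbf u,\mathbf u_i)$ for every $i$. Only units of $\varrho$ have biases, so $\mathbf b$ depends only on $(\mathbf u,\mathbf u_b)$.

The weights from a copy of $\varphi$ into $\varrho$ are the product of the input matrix of $\varrho$ and the output matrix of $\varphi$. In the backward pass, apply the two transposed factors in turn. Each weight is then used at most once in $f$ and once in $g$, and Lemma 1 gives $O(p^\dagger+q)$ parameters. ∎

**Corollary 2.** Rewrite the circuit with $O(t)$ NAND gates. On bits, $\mathrm{NAND}(x,x')=[1-[x+x'-1]_+]_+$. The output minus $1/2$ is therefore a ReLU separator with $O(t+1)$ parameters on the finite set of adjacency matrices. Apply Proposition 2. ∎
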